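# A Doubly Exponential Lower Bound for Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report determines how long unregularized Differential Dynamic Programming (DDP) can take to approach a solution. For each horizon $N\ge22$ we construct a smooth problem with two states and one control whose total cost is exactly $\frac12\|U\|^2$. For policies in the unit ball, the derivatives of the data are bounded independently of $N$ and every stagewise Hessian is at least $1$. From an explicit set of initial policies, DDP nevertheless stays within $2^{-16}$ of its start for $2^{2^{N-16}}$ iterations, under every step-size rule that does not increase the cost. We also prove a matching bound of $2^{O(2^N)}$ backtracking iterations for halving the optimality gap, given bounded derivatives near the iterates, uniformly positive stagewise Hessians and a gradient-dominated cost. With one state, the same total cost is always minimized by a single unit step.

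## Introduction

We consider discrete-time optimal control problems of the form

$$\min_{U=(u_1,\dots,u_N)} J(U)=\sum_{t=1}^N g(x_t,u_t,t) \tag{$P_0$}$$

$$\text{where}\quad x_{t+1}=f(x_t,u_t,t),\qquad x_1\ \text{given},$$

with states $x_t\in R^n$ and unconstrained controls $u_t\in R^m$. The vector $U$ is called a policy.

Differential Dynamic Programming (**DDP**) is due to Mayne [10] and to Jacobson and Mayne [4]. A backward sweep builds quadratic models of the cost-to-go, and a forward sweep applies the resulting feedback laws with a step size $\varepsilon$. The Appendix states the algorithm and fixes our notation. In particular, $H_t$ denotes the stagewise Hessian, which is the matrix inverted at stage $t$.

Liao and Shoemaker [7, 8] give a quadratic convergence theorem for DDP. They assume smooth data on a compact convex set, positive definite stagewise Hessians, and iterates that remain in the set and converge to an interior solution. Their conclusion requires an initial policy sufficiently close to that solution. We ask what can be guaranteed without this last requirement, when the other assumptions hold with constants independent of $N$ and $J$ is strongly convex.

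The answer is that the worst-case number $\tau(N)$ of iterations needed to halve the optimality gap satisfies

$$\log_2\log_2\tau(N)=N+O(1).$$

The lower bound (Theorem 1) holds on a problem that Newton's method and steepest descent each solve with one unit step. The upper bound (Theorem 2) also locates the cause. DDP weights the second derivatives of $f$ by its own estimate of the value gradient. If the adjoint vector is used as the weight, the bound under the same assumptions falls to $2^{O(mN^3)}$. Theorem 3 shows that two states are necessary for our example.

These are worst-case statements. The example uses exact cancellations and a state direction that no control can reach. It applies to versions of DDP that leave $H_t$ unchanged whenever $H_t\succeq I$. It does not cover versions that always add a shift to $H_t$, or that accept increases in $J$.

## Lower Bound Proof for the DDP Algorithm

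Local quadratic convergence of DDP was obtained through comparison with Newton's method by Murray and Yakowitz [11] and by Pantoja (see [12]). The argument in [7, 8] uses induction on $N$. Global convergence with a line search is due to Yakowitz and Rutherford [15], and Xu and Shames [14] recently proved it for a constrained variant. These results concern a fixed horizon. Roulet, Srinivasa, Fazel and Harchaoui [13] give complexity bounds for a regularized variant that omits the second derivatives of $f$. Their rates to a global minimum assume surjective linearized dynamics. Numerical comparisons have favored DDP over Newton's method [9], but have also found DDP slow far from a solution [1].

Two kinds of lower bound are close to ours. Cartis, Gould and Toint [2] construct slow examples for Newton's method, which is DDP with $N=1$. Their bounds are in terms of the tolerance. Jarre [5] shows that descent along line segments needs exponentially many steps on Nesterov's Chebyshev–Rosenbrock function, which has a chain structure. In both cases the difficulty lies in the objective. Here it arises only from the way DDP uses the states. We know of no earlier doubly exponential lower bound for DDP.

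We first define the problem. Let $N\ge22$, $n=2$ and $m=1$. Fix $C^\infty$ functions $b,\phi:R\to R$ such that

$$b(y)=\sqrt{16-2y}\ \text{ for } |y|\le7,\qquad u\phi'(u)\le2\ \text{ for all }u,\qquad u\phi'(u)=2\ \text{ for } u\ge\tfrac14. \tag{1}$$

For example, take $\phi'(u)=2\chi(u)/u$, where $\chi:R\to[0,1]$ is smooth, vanishes for $u\le1/8$, and equals $1$ for $u\ge1/4$.

Put $\gamma_t=0$ for $4\le t\le11$ and $\gamma_t=1$ otherwise. At time $t$ we describe the state by coordinates $(y,w)$, where

$$x=\Phi_t(y,w)\doteq\big(y,\ w+\tfrac12\gamma_ty^2\big). \tag{2}$$

The algorithm runs in the variable $x$. The coordinates $(y,w)$ serve only to write down and analyze the problem. Define $f$ by $f(\Phi_t(y,w),u,t)=\Phi_{t+1}(F_t,G_t)$, with $F_t$ and $G_t$ as follows.

| Stage | $F_t(y,w,u)$ | $G_t(y,w,u)$ |
|---|---|---|
| $t=1$ | $u$ | $0$ |
| $t=2$ | $y$ | $w\phi(u)$ |
| $t=3$ | $0$ | $-wu^2$ |
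| $4\le t\le10$ | $y+u$ | $-wu$ |
| $t=11$ | $y+u-wu$ | $0$ |
| $12\le t\le N-3$ | $u\,[\,b(y)+w\,b''(y)\,]$ | $0$ |
| $t=N-2$ | $u\,[\,(1-50y)^2+10^4w\,]$ | $0$ |
| $t=N-1$ | $-128\,wu^2$ | $0$ |
| $t=N$ | $0$ | $0$ |

The initial state and the costs are

$$x_1=0,\qquad g(x,u,t)=\tfrac12u^2\quad(t<N),\qquad g(x,u,N)=\tfrac12u^2+y. \tag{3}$$

All stage costs are convex, and all stage functions come from one finite list that does not depend on $N$.

**Theorem 1:** Assumptions:

1) $N\ge22$, and $(P_0)$ is the problem just defined.

2) The initial policy satisfies $\|U^{(0)}\|\le1$, $\ |u^{(0)}_{N-3}|\le1/1000$, and $u^{(0)}_t\ge1/3$ for $t\in\{1,2,3,N-2,N-1\}$.

3) $U^{(l+1)}$ is obtained from $U^{(l)}$ by a DDP iteration with any step size $\varepsilon_l\ge0$ such that $J(U^{(l+1)})\le J(U^{(l)})$.

Conclusion:

i) $J(U)=\frac12\|U\|^2$ for every $U\in R^N$. There is a compact box $\mathcal D\subset R^3$, independent of $N$, that contains the unit ball about each $(x_t,u_t)$ whenever $\|U\|\le1$.

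ii) At every policy with $\|U\|\le1$, the backward sweep gives $H_t\ge1$ for all $t$.

iii) Although $U^{(0)}$ is at distance at least $\sqrt5/3$ from the solution $U^*=0$,

$$\|U^{(l)}-U^{(0)}\|\le2^{-16}\qquad\text{for all}\quad 0\le l\le2^{2^{N-16}}. \tag{4}$$

The construction is best read backward in time. The last three stages give the model of the cost-to-go a slope of at least $2$, although the true slope is $0$. Each of the stages $N-3,\dots,12$ squares this slope. Stages $11,\dots,4$ pass its ninth power to the direction $w$. The first three stages then bend the search curve sharply in a direction tangent to a level set of $J$. This bending leaves the stagewise Hessians unchanged, but it forces a step so short that the same thing happens at the next iteration.

Let $V_t$ and $L_t$ be the models defined in the Appendix, and put

$$W_t\doteq V_t\circ\Phi_t,\qquad \ell(y,w,u)\doteq L_t(\Phi_t(y,w),u)=g+W_{t+1}(F_t,G_t).$$

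Since $G_t(y,0,u)=0$, every trajectory has $w_t=0$ for all $t$. Derivatives below are evaluated at the nominal point $(\bar y_t,0,\bar u_t)$. The symbol $\delta$ denotes a value in the forward sweep minus its nominal value.

**Lemma:** We have $H_t=\ell_{uu}$. If $H_t\ne0$, then $\alpha_t=-\ell_u/H_t$, and $W=W_t$ satisfies

$$W_y=\ell_y+\ell_{uy}\alpha_t,\qquad W_w=\ell_w+\ell_{uw}\alpha_t, \tag{5}$$

$$W_{yy}=\ell_{yy}-\frac{\ell_{uy}^2}{H_t}+\gamma_t\ell_{uw}\alpha_t,\qquad W_{yw}=\ell_{yw}-\frac{\ell_{uy}\ell_{uw}}{H_t}. \tag{6}$$

The forward sweep is

$$\delta u_t=\varepsilon\alpha_t-\frac{1}{H_t}\Big[\ell_{uy}\,\delta y_t+\tfrac12\gamma_t\ell_{uw}(\delta y_t)^2\Big]. \tag{7}$$

**Proof:** The control variable is unchanged, which gives $H_t$ and $\alpha_t$. Write $z=(y,w)$ and let $T$ be the Jacobian of $\Phi_t$ at $(\bar y_t,0)$. For any smooth $h(x)$,

$$(h\circ\Phi_t)_z=T^Th_x,\qquad (h\circ\Phi_t)_{zz}=T^Th_{xx}T+\gamma_t(h\circ\Phi_t)_w\,\mathrm{diag}(1,0).$$

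Also $\ell_{uz}=L_{ux}T$. Applying these identities to $V_t$ and $L_t$ in (A.3) gives (5) and

$$W_{zz}=\ell_{zz}-\ell_{zu}\ell_{uz}/H_t+\gamma_t(W_w-\ell_w)\,\mathrm{diag}(1,0),$$

which yields (6). Finally,

$$\delta x_t=\Phi_t(\bar y_t+\delta y_t,0)-\Phi_t(\bar y_t,0)=T\big(\delta y_t,\ \tfrac12\gamma_t(\delta y_t)^2\big)^T.$$

Substitution into (A.5) gives (7). ∎

**Proof of Theorem 1:**

a) *The trajectories.* Since $w_{N-1}=0$, we have $y_N=0$, and hence $J(U)=\frac12\|U\|^2$. On $[-6,6]$,

$$2\le b\le6,\qquad |b'|\le\tfrac12,\qquad |b''|\le\tfrac18,\qquad bb'=-1,\qquad bb''+(b')^2=0. \tag{8}$$

Suppose $\|U\|\le1$. Then $y_2=y_3=u_1$, $\ y_4=0$, and $|y_t|=|u_4+\dots+u_{t-1}|\le\sqrt8$ for $5\le t\le12$. By (8) and induction,

$$|y_t|\le6\quad(t\le N-2),\qquad |y_{N-1}|\le301^2. \tag{9}$$

This proves i).

b) *The backward sweep.* Fix a nominal policy in the unit ball. From now on $u_t,y_t$ denote its controls and coordinates. Define

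$$p_t\doteq(W_t)_y,\qquad k_t\doteq(W_t)_{yy},\qquad q_t\doteq(W_t)_w.$$

We write $\simeq$ between functions that have the same first and second derivatives at the nominal point, except possibly the $ww$ derivative. That derivative does not occur in (5)–(7). Whenever $G_t=0$,

$$\ell\simeq g+p_{t+1}F_t+\tfrac12k_{t+1}(F_t-y_{t+1})^2. \tag{10}$$

*Stage $N$.* Here $\ell=\frac12u^2+y$. Thus $H_N=1$, $\alpha_N=-u_N$, $p_N=1$ and $k_N=0$.

*Stage $N-1$.* Here $\ell\simeq\frac12u^2-128wu^2$. The Lemma gives

$$H_{N-1}=1,\qquad \alpha_{N-1}=-u_{N-1},\qquad p_{N-1}=0,\qquad k\doteq k_{N-1}=256\,u_{N-1}^2. \tag{11}$$

*Stage $N-2$.* Put $r=1-50y_{N-2}$. The derivatives of $F=F_{N-2}$ are

$$F_y=-100\,r\,u_{N-2},\qquad F_w=10^4u_{N-2},\qquad F_u=r^2.$$

By (10), $\ell_y=0$, $\ell_u=u_{N-2}$, $\ell_{yy}=kF_y^2$, $\ell_{uy}=kF_uF_y$ and $\ell_{uw}=kF_uF_w$. Hence $H_{N-2}=1+kr^4\ge1$, $\ \alpha_{N-2}=-u_{N-2}/H_{N-2}$, and

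$$p_{N-2}=\frac{100\,k\,r^3u_{N-2}^2}{1+kr^4},\qquad k_{N-2}=\frac{k\,(F_y^2-u_{N-2}F_uF_w)}{1+kr^4}=0. \tag{12}$$

*Stages $N-3,\dots,12$.* Suppose $k_{t+1}=0$ and write $p=p_{t+1}$. Then $\ell\simeq\frac12u^2+pu(b+wb'')$, so

$$H_t=1,\qquad \alpha_t=-u_t-pb,\qquad \ell_{uy}=pb',\qquad \ell_{uw}=pb''. \tag{13}$$

By (5), (6) and (8),

$$p_t=pb'(u_t+\alpha_t)=p^2,\qquad k_t=pb''(u_t+\alpha_t)-p^2(b')^2=0. \tag{14}$$

It follows by induction that $k_{12}=0$ and

$$S\doteq p_{12}=(p_{N-2})^{2^{N-14}}\ge0. \tag{15}$$

*Stages $11,\dots,4$.* Here $\gamma_t=0$. Suppose that, for some number $c$,

$$\ell\simeq\tfrac12u^2+S(y+u)-c\,wu. \tag{16}$$

Then the Lemma gives

$$H_t=1,\quad \alpha_t=-u_t-S,\quad p_t=S,\quad q_t=cS,\quad k_t=(W_t)_{yw}=0. \tag{17}$$

Equation (16) holds at $t=11$ with $c=S$. If $t\ge5$, then (17) implies (16) at stage $t-1$ with $c=q_t$. Therefore $q_4=S^9$.

*Stage $3$.* Here $\ell\simeq\frac12u^2-S^9wu^2$ and $\gamma_3=1$. Thus

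$$H_3=1,\quad \alpha_3=-u_3,\quad p_3=(W_3)_{yw}=0,\quad q_3=S^9u_3^2,\quad k_3=2S^9u_3^2. \tag{18}$$

*Stage $2$.* Here $\ell\simeq\frac12u^2+S^9u_3^2\,[(y-y_2)^2+w\phi(u)]$. Thus

$$H_2=1,\quad \alpha_2=-u_2,\quad p_2=0,\quad k_2=S^9u_3^2\,[\,2-u_2\phi'(u_2)\,]\ge0, \tag{19}$$

where the inequality follows from (1) and (15).

*Stage $1$.* By (10), $H_1=1+k_2\ge1$ and $\alpha_1=-u_1/H_1$. This proves ii).

c) *The size of $S$.* Let $\Omega$ be the set of policies satisfying

$$\|U\|\le1,\qquad |u_{N-3}|\le\tfrac1{600},\qquad u_t\ge\tfrac14\ \text{ for } t\in\{1,2,3,N-2,N-1\}.$$

Suppose the nominal policy $\bar U$ lies in $\Omega$. Then $|y_{N-2}|\le6|u_{N-3}|\le1/100$, so $1/2\le r\le3/2$. Also $k\ge16$, so $kr^4\ge1$. By (12),

$$p_{N-2}=\frac{100\,u_{N-2}^2}{r}\cdot\frac{kr^4}{1+kr^4}\ge\frac{100}{16}\cdot\frac23\cdot\frac12>2.$$

Since $N\ge22$, we obtain

$$S\ge S_0\doteq2^{2^{N-14}}\ge\max\{2^{256},\ 43^{N-14},\ 10^{15}\sqrt N\}. \tag{20}$$

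d) *The forward sweep at stages $4,\dots,N$.* Let $\bar U\in\Omega$, and let $\varepsilon>0$ satisfy $J(U(\varepsilon))\le J(\bar U)$. Both policies lie in the unit ball, so (9) applies to both. Put $e_t=\varepsilon+|\delta y_t|$.

For $4\le t\le11$, equations (7), (16) and (17) give $|\delta u_t|=\varepsilon|u_t+S|\le2S\varepsilon$. Since $\delta y_4=0$, we have $e_{12}\le17S\varepsilon$.

For $12\le t\le N-3$, equations (7), (8), (13) and the bound $|\delta y_t|\le12$ give

$$|\delta u_t|\le7p_{t+1}e_t,\qquad |\delta y_{t+1}|\le6|\delta u_t|+\tfrac12|\delta y_t|,\qquad e_{t+1}\le43\,p_{t+1}e_t.$$

By (14), the product of these $N-14$ numbers $p_{t+1}$ is $S/p_{N-2}\le S$. Hence (20) yields

$$e_{N-2}\le17S^3\varepsilon,\qquad |\delta u_t|\le17S^3\varepsilon\quad(4\le t\le N-3). \tag{21}$$

At stage $N-2$ we have $|\ell_{uy}|/H_{N-2}\le100/r\le200$ and $|\ell_{uw}|/H_{N-2}\le10^4/r^2\le4\cdot10^4$. Therefore $|\delta u_{N-2}|\le3\cdot10^5e_{N-2}$. The function $(1-50y)^2$ has Lipschitz constant less than $4\cdot10^4$ on $[-6,6]$, so

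$$|\delta y_{N-1}|\le r^2|\delta u_{N-2}|+4\cdot10^4|\delta y_{N-2}|\le10^6e_{N-2}.$$

By (9) we also have $|\delta y_{N-1}|\le2\cdot10^5$. Thus (7) gives

$$|\delta u_{N-1}|\le\varepsilon+128(\delta y_{N-1})^2\le3\cdot10^{13}e_{N-2},\qquad |\delta u_N|\le\varepsilon.$$

Combining these bounds with (20) and (21), we find

$$d\doteq\|(\delta u_4,\dots,\delta u_N)\|\le10^{15}\sqrt N\,S^3\varepsilon\le S^4\varepsilon. \tag{22}$$

e) *The forward sweep at stages $1,2,3$.* Since $u_2\ge1/4$, we have $\phi'(u_2)=2/u_2$ and $k_2=0$. Hence $\delta y_2=\delta y_3=\delta u_1=-\varepsilon u_1$. At stages $2$ and $3$ we have $\ell_{uy}=0$, while $\ell_{uw}$ equals $2S^9u_3^2/u_2$ and $-2S^9u_3$, respectively. Equation (7) now gives the exact formula

$$(\delta u_1,\delta u_2,\delta u_3)=-\varepsilon(u_1,u_2,u_3)+\omega\,(0,-u_3,u_2),\qquad \omega\doteq\frac{S^9\varepsilon^2u_1^2u_3}{u_2}\ge\frac{S^9\varepsilon^2}{64}. \tag{23}$$

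The two vectors on the right are orthogonal. Put $\rho=u_2^2+u_3^2\ge1/8$. Then

$$0\ge\|U(\varepsilon)\|^2-\|\bar U\|^2\ge[(1-\varepsilon)^2-1](u_1^2+\rho)+\omega^2\rho-2d\ge\omega^2\rho-2\varepsilon-2d.$$

By (22), it follows that

$$\omega^2\rho\le4S^4\varepsilon. \tag{24}$$

Equations (23) and (24) imply $\varepsilon^3\le2^{17}S^{-14}$, and therefore $S^4\varepsilon\le64S^{-2/3}\le1$. Using (22)–(24) once more,

$$\|U(\varepsilon)-\bar U\|\le\varepsilon+\omega\sqrt\rho+d\le4\,(S^4\varepsilon)^{1/2}\le32\,S_0^{-1/3}. \tag{25}$$

This bound also holds for $\varepsilon=0$.

f) *Repetition.* We have $U^{(0)}\in\Omega$. Suppose $U^{(0)},\dots,U^{(l-1)}\in\Omega$, where $l\le S_0^{1/4}=2^{2^{N-16}}$. By (25) and (20),

$$\|U^{(l)}-U^{(0)}\|\le32\,S_0^{-1/12}\le2^{-16}.$$

Assumption 3) keeps $U^{(l)}$ in the unit ball. By assumption 2), $U^{(0)}$ satisfies the other inequalities defining $\Omega$ with a margin of at least $1/1500$. Hence $U^{(l)}\in\Omega$, and induction proves (4). ∎

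## Upper Bound Proof for the DDP Algorithm

The next theorem makes the usual descent argument for DDP [15] quantitative in $N$. It also treats two known variants, described at the end of the Appendix. The adjoint variant uses the weights of the stagewise Newton method [3, 12]; see [9, 14] for combinations of that method with DDP. The other variant is the iterative linear quadratic regulator (**iLQR**) [6], with the forward sweep of DDP.

**Theorem 2:** Assumptions: There is a number $K\ge1$ such that:

1) The functions $f(\cdot,\cdot,t)$ and $g(\cdot,\cdot,t)$ are $C^2$ on $R^{n+m}$. On a set $\mathcal D$, their first and second derivatives have operator norm at most $K$.

2) At the current policy $\bar U$, the ball of radius $1/K$ about each $(\bar x_t,\bar u_t)$ lies in $\mathcal D$.

3) The backward sweep at $\bar U$ gives $H_t\succeq I/K$ for all $t$.

4) $\nabla J(\bar U)\ne0$, and the step size is chosen by the backtracking rule (A.6).

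Conclusion: The next DDP policy $U^+$ satisfies

$$J(U^+)\le J(\bar U)-\frac{\sigma(1-\sigma)}{2\,\Gamma^9}\,\|\nabla J(\bar U)\|^2,\qquad \Gamma=(12K^5)^{2^N}. \tag{26}$$

For the adjoint variant and for iLQR, with assumption 3) imposed on their own matrices $H_t$, the same inequality holds with $\Gamma=(2K)^{cmN^3}$, where $c$ is an absolute constant.

**Proof:** Put $\lambda_t=K(1+\|\beta_t\|)\ge1$.

a) We first show that DDP satisfies

$$\|H_t\|,\ \|\alpha_t\|,\ \|\beta_t\|\le\Gamma,\qquad \prod_{t=1}^N\lambda_t\le\Gamma,\qquad 2N^4K^{N+1}\le\Gamma. \tag{27}$$

Let $\mu_t=\max\{1,\|Q_t\|,\|2P_t\|\}$ and $R=12K^5$. The first and second derivatives of $L_t$ have norm at most $3K^2\mu_{t+1}$. Hence $\|\alpha_t\|,\|\beta_t\|\le3K^3\mu_{t+1}$, and (A.3) gives $\mu_t\le R\mu_{t+1}^2$. Since $\mu_{N+1}=1$, we obtain $R\mu_{t+1}\le R^{2^{N-t}}$. This number bounds $\|H_t\|$, $\|\alpha_t\|$, $\|\beta_t\|$ and $\lambda_t$, which proves the first two parts of (27). The last part follows directly from the definition of $\Gamma$.

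b) Let $D_t=L_u$ at stage $t$. For a direction $v=(v_1,\dots,v_N)$, define $\xi_1=0$ and $\xi_{t+1}=f_x\xi_t+f_uv_t$. Equation (A.3) can be written $Q_t=L_x+\beta_t^TD_t$. Therefore

$$g_x^T\xi_t+g_u^Tv_t+Q_{t+1}^T\xi_{t+1}=Q_t^T\xi_t+D_t^T(v_t-\beta_t\xi_t).$$

Summing over $t$ gives

$$\nabla J(\bar U)^Tv=\sum_{t=1}^ND_t^T(v_t-\beta_t\xi_t). \tag{28}$$

Taking $v=U'(0)$ shows that the derivative of $J(U(\varepsilon))$ at $0$ is $-\Delta$, with $\Delta$ as in (A.4).

If $\|v\|=1$, then $\|\xi_t\|\le NK^N$, so the vector with components $v_t-\beta_t\xi_t$ has norm at most $\Gamma^2$. Also $\sum_t\|D_t\|^2\le\Gamma\Delta$. Thus (28) implies

$$\|\nabla J(\bar U)\|^2\le\Gamma^5\Delta. \tag{29}$$

c) Let $a^2=\sum_t\|\alpha_t\|^2$, so that $a^2\le K\Delta$ and $a\le N\Gamma$. Write $\zeta_t(\varepsilon)=(x_t(\varepsilon),u_t(\varepsilon))$ and $\zeta_0=0$. As long as the preceding stage stays in $\mathcal D$, differentiation of (A.5) gives

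$$\|\zeta_t'\|\le\lambda_t\|\zeta_{t-1}'\|+a,\qquad \|\zeta_t''\|\le\lambda_t\big(\|\zeta_{t-1}''\|+\|\zeta_{t-1}'\|^2\big).$$

By (27) and induction on $t$, the following bounds hold for $0\le\varepsilon\le\Gamma^{-3}$:

$$\|\zeta_t'\|\le N\Gamma a,\qquad \|\zeta_t(\varepsilon)-\zeta_t(0)\|\le N^2/\Gamma<1/K,\qquad \|\zeta_t''\|\le N^3\Gamma^3a^2.$$

On this interval, the second derivative of $J(U(\varepsilon))$ is therefore at most $2KN^4\Gamma^3a^2\le\Gamma^4\Delta$. Consequently

$$J(U(\varepsilon))\le J(\bar U)-\varepsilon\Delta+\tfrac12\varepsilon^2\Gamma^4\Delta.$$

Since $\Delta>0$ by (29), every $\varepsilon\in(0,(1-\sigma)\Gamma^{-4}]$ passes (A.6). The accepted step is thus at least $\frac12(1-\sigma)\Gamma^{-4}$. Together with (29), this proves (26).

d) Parts b) and c) apply unchanged to the two variants, so it remains to establish (27) for them. Their weights satisfy $\|\nu_t\|\le NK^N$. Consider the quadratic form

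$$\sum_{s=t}^N(\xi_s,v_s)^T\,\nabla^2\big(g+\nu_{s+1}^Tf\big)\,(\xi_s,v_s),\qquad \xi_{s+1}=f_x\xi_s+f_uv_s,$$

in the free variables $(\xi_t,v_t,\dots,v_N)$. Its matrix has norm at most $\Lambda=(2K)^{c_1N}$ for an absolute constant $c_1$.

The recursion for $2P_t$ is block Gaussian elimination on this matrix, with pivots $H_N,\dots,H_t$. Hence the block belonging to the controls is positive definite and has determinant at least $K^{-mN}$. Its eigenvalues are at most $\Lambda$, so its inverse has norm at most $(K\Lambda)^{mN}$. The Schur complement $2P_t$ therefore has norm at most $\Lambda+\Lambda^2(K\Lambda)^{mN}$.

It follows that $\|H_t\|$, $\|\beta_t\|$ and $\lambda_t$ are at most $(2K)^{c_2mN^2}$ for an absolute constant $c_2$. Finally, $Q_t=L_x+\beta_t^TD_t$ gives $\|Q_t\|\le\lambda_t(1+\|Q_{t+1}\|)$, and $\|\alpha_t\|\le K^2(1+\|Q_{t+1}\|)$. These bounds imply (27) with $\Gamma=(2K)^{cmN^3}$. ∎

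To combine the two theorems, fix $K$ and $\sigma$. Consider all runs of backtracking DDP on problems of horizon $N$ with finite optimal value $J^*$, such that assumptions 1)–3) of Theorem 2 and the inequality

$$\|\nabla J\|^2\ge(J-J^*)/K \tag{30}$$

hold at every iterate. Inequality (30) holds, in particular, if $J$ is strongly convex with modulus $1/K$. Let $\tau(N)$ be the largest number of iterations that such a run needs to halve $J-J^*$.

**Corollary:** There is an absolute constant $K_0$ with the following property. For $K\ge K_0$ and $0<\sigma<1$ there is a constant $C=C(K,\sigma)$ such that

$$2^{2^{N-16}}\le\tau(N)\le2^{C\,2^N}\qquad\text{for all } N\ge22. \tag{31}$$

**Proof:** By (26) and (30), each iteration multiplies $J-J^*$ by at most $1-\sigma(1-\sigma)/(2K\Gamma^9)$. This gives the upper bound.

For the lower bound, let $K_0\ge1$ bound the first and second derivatives of the finitely many stage functions of Theorem 1 on the box $\mathcal D$. By conclusions i) and ii), the backtracking runs in that theorem belong to the class considered. By (4), their cost exceeds $\frac12J(U^{(0)})$ throughout the first $2^{2^{N-16}}$ iterations. ∎

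The same proof shows that these runs converge to $U^*=0$. They therefore satisfy all five numbered assumptions of the theorem in [7].

On the problem of Theorem 1, iLQR has $P_t=0$, $\beta_t=0$ and $H_t=1$, because $g_{xx}=0$ and $g_{ux}=0$. By (28), its unit step is $-\nabla J(\bar U)=-\bar U$, which reaches the solution. The entire delay is thus caused by the second-derivative terms that DDP adds to iLQR.

## The Case of a Scalar State

The proof in [7] is written out for $m=n=1$, since its local argument does not depend on the dimension. Away from the solution the dimension matters, and Theorem 1 has no counterpart with one state.

**Theorem 3:** Assumptions:

1) $n=1$, and the functions $f(\cdot,\cdot,t)$ and $g(\cdot,\cdot,t)$ are $C^2$ on $R^{1+m}$.

2) $J(U)=\frac12\|U\|^2$ for all $U$.

Conclusion: From every policy, the DDP step with $\varepsilon=1$ gives $U^*=0$.

**Proof:** The set $X_t$ of states reachable at time $t$ is connected, so it is an interval or a point. Let $\psi_t(x)$ be the cost of stages $t,\dots,N$ from $x$ under zero controls, with $\psi_{N+1}=0$. Assumption 2) implies

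$$g(x,u,t)+\psi_{t+1}(f(x,u,t))=\psi_t(x)+\tfrac12\|u\|^2\qquad(x\in X_t,\ u\in R^m). \tag{32}$$

We prove by backward induction that $V_t-\psi_t=\text{const}+o(|x-\bar x_t|^2)$ on $X_t$. This is clear for $t=N+1$. If it holds for $t+1$, then (32) shows that on $X_t\times R^m$,

$$L_t(x,u)=\psi_t(x)+\tfrac12\|u\|^2+\text{const}+o\big(|x-\bar x_t|^2+\|u-\bar u_t\|^2\big).$$

Hence $H_t=I$ and $\alpha_t=-\bar u_t$.

If $X_t$ is a point, the induction claim at $t$ is trivial and $x_t(\varepsilon)=\bar x_t$. Otherwise $X_t\times R^m$ contains a half-ball centered at the nominal point, so the expansion determines all first and second derivatives of $L_t$. Then $L_{ux}=0$, $L_x=\psi_t'$ and $L_{xx}=\psi_t''$. This gives the induction claim and $\beta_t=0$. In both cases (A.5) yields $u_t(1)=0$. ∎

The repeated squaring itself needs neither a second state nor unreachable directions. Consider the time-invariant scalar problem

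$$x_1=0,\qquad f(x,u)=\log\frac{1+e^x(1+u)}2,\qquad g(x,u)=\tfrac12e^xu^2,$$

where $f$ is continued smoothly in any way for $u<-3/4$. If all $|u_t|\le1/2$, then $e^{x_t}\in[2/3,2]$, $\ 0<f_x\le3/4$ and $f_u\ge1/3$. Along such trajectories the linearized system is therefore contracting and controllable.

Suppose $V_{t+1}$ has the same first two derivatives as $-s_{t+1}e^x$ at $\bar x_{t+1}$. Then $L_t$ has the same first two derivatives as $\frac12e^x[u^2-s_{t+1}(1+u)]$. By (A.2) and (A.3), $V_t$ is again of this form, with

$$H_t=e^{\bar x_t},\qquad \alpha_t=\tfrac12s_{t+1}-\bar u_t,\qquad s_t=\tfrac12\bar u_t^2+\tfrac12(1-\bar u_t)s_{t+1}+\tfrac14s_{t+1}^2,\qquad s_{N+1}=0.$$

Take $\bar u_t=-1/2$ for all $t$. Then $s_t\ge s_{t+1}+1/16$ and $s_t/4\ge(s_{t+1}/4)^2$. For $N\ge129$ it follows that $s_{N-127}\ge8$ and $\alpha_1\ge2^{2^{N-129}}$. Since $J(\bar U)\le N/8$ and $J(U)\ge u_1^2/2$, any step that does not increase $J$ has

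$$\varepsilon\le\sqrt N\;2^{-2^{N-129}}.$$

A single backtracking search thus needs at least $2^{N-129}-\frac12\log_2N$ forward sweeps. This example bounds the work in one iteration only. We do not know whether the number of iterations can be doubly exponential for $n=1$ and a general strongly convex $J$.

## Appendix: The DDP Iteration and Two Variants

The iteration below is that of [7, 15], written in terms of its quadratic models. In the notation of [7], $A_t=\frac12L_{xx}$, $B_t=L_{ux}$, $C_t=\frac12H_t$, $D_t=L_u$, $E_t=L_x$ and $\theta_1=-\Delta$. We allow any acceptance parameter $\sigma\in(0,1)$. The test printed in [7] has $\sigma=1/2$.

**Algorithm**

Step 1: (Nominal trajectory)

Compute the states $\bar x_t$ of the current policy $\bar U$. Set $V_{N+1}=0$, $Q_{N+1}=0$ and $P_{N+1}=0$.

Step 2: (Backward sweep, for $t=N,\dots,1$)

i) Form the function

$$L_t(x,u)=g(x,u,t)+V_{t+1}(f(x,u,t)) \tag{A.1}$$

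and evaluate its first and second derivatives at $(\bar x_t,\bar u_t)$.

ii) Set

$$H_t=L_{uu},\qquad \alpha_t=-H_t^{-1}L_u,\qquad \beta_t=-H_t^{-1}L_{ux}. \tag{A.2}$$

iii) Set $V_t(x)=Q_t^T(x-\bar x_t)+(x-\bar x_t)^TP_t(x-\bar x_t)$, where

$$Q_t=L_x+L_{xu}\alpha_t,\qquad 2P_t=L_{xx}+L_{xu}\beta_t. \tag{A.3}$$

Step 3: (Forward sweep and step size)

i) Compute

$$\Delta=\sum_{t=1}^N\alpha_t^TH_t\alpha_t, \tag{A.4}$$

and stop if $\Delta=0$.

ii) Define $U(\varepsilon)$ by $x_1(\varepsilon)=x_1$ and

$$u_t(\varepsilon)=\bar u_t+\varepsilon\alpha_t+\beta_t\big(x_t(\varepsilon)-\bar x_t\big),\qquad x_{t+1}(\varepsilon)=f(x_t(\varepsilon),u_t(\varepsilon),t). \tag{A.5}$$

iii) Replace $\bar U$ by $U(\varepsilon)$ for the chosen step size, and return to Step 1. The backtracking rule chooses the first $\varepsilon$ among $1,\frac12,\frac14,\dots$ for which

$$J(U(\varepsilon))<J(\bar U)-\sigma\varepsilon\Delta. \tag{A.6}$$

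The second derivatives of (A.1) contain the term $\sum_i(Q_{t+1})_i\nabla^2f_i$. The two variants in Theorem 2 replace $Q_{t+1}$ by a vector $\nu_{t+1}$ in this term only. The adjoint variant uses $\nu_{N+1}=0$ and $\nu_t=g_x+f_x^T\nu_{t+1}$, while iLQR uses $\nu_t=0$.
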